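\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),font=\normalfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\bt}{\tilde{b}}
\newcommand{\dd}{\,\mathrm{d}}
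\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{\textbf{Training Constraints of Narrow ResNets: Persistence of\\ the Tunnel Effect in a One-Dimensional Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narrow residual networks (ResNets) with a dominant skip channel have no critical points. Kuehn, Kuntz and W\"ohrer left open whether training preserves this regime. We answer the question for one-dimensional $\tanh$ ResNets whose inner weights are fixed to one and whose input and output maps are the identity. The networks have depth $L$, residual scaling $L^{-\beta}$ with $\frac12\le\beta<1$, and random initial parameters, and they are trained by gradient flow on the squared loss. For every fixed finite dataset and large $L$, with high probability, no critical point appears before time $\exp(L^c)$, where $c>0$ depends on the data. Data with a decreasing pair of labels therefore remain unfitted for this long, although the same network can interpolate them. If the labels are strictly increasing, the regime is never left and the loss decays exponentially, uniformly in depth, even with one neuron per layer. For all other labels, some parameter moves by at least a constant before time $\exp(CL)$. No smallness of the initial loss is assumed. The proof represents the backpropagated error as a rational quadratic differential. The conformal invariance of its mass yields a \L{}ojasiewicz inequality with a logarithmic gain.
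\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The expressivity of a ResNet without input augmentation depends on the balance of its two channels. For the layer update $h_l=\varepsilon h_{l-1}+\delta f_l(h_{l-1},\theta_l)$ and non-singular input and output maps, Kuehn, Kuntz and W\"ohrer \cite{KKW} show that the network has no critical points as long as $\delta/\varepsilon$ times the Lipschitz constant of each $f_l$ is below one. Sub-level sets then reach the boundary of the domain, which they call the tunnel effect. In one dimension the network is monotone, so it cannot approximate a target such as $x^2$.

This restriction concerns a region of parameter space, and training is free to leave that region. Yet the networks trained in \cite{KKW} tend to stay in the regime in which they were initialized, even when the target cannot be represented there. A proof of this implicit regularization is stated as an open problem in \cite[Section~1]{KKW}, and the question is raised again for one-dimensional networks in \cite[Section~5.1]{KKW}.

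The difficult case is the one in which the data require a critical point. The usual way to confine a gradient flow is to show that it converges quickly to a nearby interpolant, but here no such interpolant exists. The parameters keep moving, and the hidden states of different inputs are pressed together. One has to show that this motion is very slow and that it does not concentrate in a few layers, since a single large layer suffices to create a critical point.

\subsubsection*{Training Behavior Depending on the Order of the Labels}

We consider the one-dimensional canonical ResNet $\Phi_\theta(x)=h_L$ given by
\begin{equation}\label{eq:resnet}
h_0=x,\qquad h_l=h_{l-1}+\delta\Big(\sum_{n=1}^m\Wt_{l,n}\tanh(h_{l-1}+b_{l,n})+\bt_l\Big),\qquad l\in\{1,\dots,L\}.
\end{equation}
The inner width $m\ge1$ is fixed and the inner weights equal one. We take $\delta=L^{-\beta}$ with $\frac12\le\beta<1$. The neural ODE scaling $\beta=1$ is also covered if the inner biases $b_{l,n}$ are not trained. The parameters $\theta$ are initialized at random and follow the gradient flow of the squared loss $\Loss$ on data $x_1<\dots<x_N$ with labels $y_1,\dots,y_N$.

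In the time scale \eqref{eq:flow} below, energy dissipation gives $\delta\norm{\theta(t)-\theta(0)}_\infty\le\sqrt{t\,\Loss(\theta(0))/L}$. This excludes critical points only up to times of order $L$. Theorem~\ref{th:main} shows the following for each fixed dataset and large $L$, with high probability.
\begin{itemize}
\item \emph{Arbitrary labels:} Up to time $\exp(L^c)$ we have
\[
\delta\norm{\theta(t)-\theta(0)}_\infty\le \frac{C\log^q(e+t)}{L},
\]
and the network has no critical point. The constants depend on the data but not on $L$ or $t$.
\item \emph{Strictly increasing labels:} The bound holds for all times without the logarithm. The flow converges exponentially to an interpolant, at a rate independent of $L$.
\item \emph{All other labels:} Before time $\exp(CL)$, an inner bias moves by a constant or an outer parameter grows to order $1/\delta$.
\end{itemize}
Thus a neighborhood of the initialization is preserved forever exactly when the labels are strictly increasing. Otherwise it is left at a time $T$ with $\log\log T$ of order $\log L$. By Proposition~\ref{prop:interpolation}, the same networks can interpolate arbitrary labels, so the obstruction is caused by training.

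The proof rests on one inequality. Let $\Delta$ be the distance of the loss from the finitely many values obtained by pooling neighboring labels and predicting their means. Let $S$ be a constant plus the normalized distance from the initialization, and let $g$ be the normalized length of the gradient. For small $\Delta$, and as long as $S\le L^{1/8}$ and the inner biases have moved little, we show
\begin{equation}\label{eq:introineq}
S\,g\ \ge\ c\,\Delta\log(1/\Delta).
\end{equation}
Without the logarithm, \eqref{eq:introineq} would allow $S$ to grow like a power of $t$. With it, $S$ grows at most like a power of $\log t$. To obtain the logarithm, we encode the backpropagated error at each layer as a rational quadratic differential with poles at the hidden states. Its mass is logarithmically enlarged when outputs collide. Since the layers extend to conformal maps, the mass can only increase along the depth by amounts that are visible in the parameter gradient.

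\subsubsection*{Related Work}

The closest result on implicit regularization is due to Marion, Wu, Sander and Biau \cite{MWSB}. They prove that a ResNet initialized as a discretized neural ODE keeps this structure on every fixed time interval. Their infinite-time theorem requires an augmented state, an inner width proportional to the sample size, and small labels. Other convergence theorems assume a small initial loss \cite{BPV22,BPV24} or nearly orthogonal data \cite{CRX}, or they work close to a random feature model \cite{EMWW}. All of these infinite-time results concern flows that converge to an interpolant. The mean-field results \cite{Lu,DCLW} characterize minimizers or possible limits of the flow, and \cite{Isobe} proves convergence to a critical point of a regularized objective. The large-depth limits in \cite{Chizat,CCM} cover a fixed number of training steps. We use the principle, made precise in \cite{Chizat}, that independent neurons in neighboring layers act like one wide layer. These works allow higher-dimensional states, whereas ours does not.

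The closest lower bound on the training time is due to Shamir \cite{Shamir}. For one-dimensional \emph{linear} networks $x\mapsto w_L\cdots w_1x$, he shows that gradient descent from near the identity needs $\exp(\Omega(L))$ steps to learn a negative slope. His proof uses the approximate conservation of $w_j^2-w_k^2$, which is not available for \eqref{eq:resnet}. Positive definite linear targets are learned efficiently from the identity \cite{BHL}. Theorem~\ref{th:main} gives a nonlinear counterpart of both statements for gradient flow and arbitrary finite datasets, with $\exp(L^c)$ in place of $\exp(\Omega(L))$. That skip connections let narrow networks fold their input is known from \cite{LJ,KKW,RL}.

Bounding the length of a gradient trajectory by a gradient inequality goes back to \L{}ojasiewicz and Kurdyka \cite{Loj,Kur}. Comparing the mass of a quadratic differential with that of its image under a holomorphic map is a classical tool in complex dynamics, see \cite{DH,Epstein}. We borrow this tool and apply it to backpropagation. No result from that theory is needed.

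\subsubsection*{Structure of the Paper}

Section~\ref{sec:setting} fixes the assumptions and states the main theorem. Section~\ref{sec:inequality} proves the gradient inequality, and Section~\ref{sec:dynamics} derives the theorem from it. Section~\ref{sec:examples} compares what the networks can express with what they learn. The probabilistic estimates for the initialization are in Appendix~\ref{app:init}.

\section{Gradient Flow in One-Dimensional ResNets}\label{sec:setting}

Section~\ref{sec:model} defines the training dynamics and Section~\ref{sec:assumptions} lists the assumptions. The main theorem follows in Section~\ref{sec:main}.

\subsection{Architecture and Training}\label{sec:model}

Fix $N\ge2$ inputs $x_1<\dots<x_N$ and real labels $y_1,\dots,y_N$. Layer $l$ of \eqref{eq:resnet} has the parameters $\theta_l=(\Wt_l,b_l,\bt_l)\in\R^m\times\R^m\times\R$. We call $(\Wt_l,\bt_l)$ the \emph{outer parameters} and $b_l$ the \emph{inner biases}. All norms of parameters are vector norms. We write
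\[
u_i\coloneqq\Phi_\theta(x_i),\qquad r_i\coloneqq u_i-y_i,\qquad \Loss(\theta)\coloneqq\frac12\sum_{i=1}^Nr_i^2 .
\]
Let $\nabla$ be the gradient with respect to the trained parameters. These evolve by
\begin{equation}\label{eq:flow}
\dot\theta(t)=-\frac{1}{L\delta^2}\nabla\Loss(\theta(t)),\qquad\theta(0)=\theta^0 .
\end{equation}
The prefactor equals $1$ for $\delta=L^{-1/2}$, and it equals $L$ for $\delta=L^{-1}$, as in \cite{MWSB}. With
\begin{equation}\label{eq:g}
g\coloneqq\frac{\norm{\nabla\Loss}_2}{\delta\sqrt L}\qquad\text{we have}\qquad \frac{\mathrm d}{\mathrm dt}\Loss=-g^2,\qquad \delta\sqrt L\,\norm{\dot\theta}_2=g .
\end{equation}
By the Cauchy--Schwarz inequality the trajectory is bounded on bounded time intervals, so it exists for all $t\ge0$.

\subsection{Assumptions on Scaling and Initialization}\label{sec:assumptions}

\begin{assumption}[Residual Scaling]\label{ass:A}
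The residual parameter is $\delta=L^{-\beta}$, and one of the following holds.
\begin{itemize}
\item[\textup{(A1)}] $\beta\in[\frac12,1)$, and all of $\Wt_l,b_l,\bt_l$ are trained.
\item[\textup{(A2)}] $\beta\in[\frac12,1]$, and only the outer parameters are trained.
\end{itemize}
\end{assumption}

\begin{assumption}[Random Initialization]\label{ass:B}
The entries of $\theta^0$ are independent. The inner biases are uniform on $[-1,1]$. The outer parameters are bounded in absolute value by a constant $\omega$, and they have mean zero if $\beta<1$.
\end{assumption}

In particular, the outer parameters may start at zero. For $\beta=1$ they may take arbitrary deterministic values in $[-\omega,\omega]$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the data and on $m,\omega,\beta$. Any further dependence is shown by a subscript.

\subsection{Persistence of the Skip-Dominant Regime}\label{sec:main}

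\begin{theorem}[Persistence of the Skip-Dominant Regime]\label{th:main}
Consider the ResNet \eqref{eq:resnet} and the flow \eqref{eq:flow} under Assumptions~\ref{ass:A} and~\ref{ass:B}. There are $q,c_0,C_0>0$, depending only on the data and on $m,\omega,\beta$, with the following property. For every $\eta\in(0,1)$ there are $C_\eta$ and $L_\eta$ such that for each $L\ge L_\eta$, with probability at least $1-\eta$:
\begin{enumerate}
\item For all $0\le t\le\exp(L^{c_0})$, we have $\Phi_{\theta(t)}'>0$ on $\R$ and
\[
\delta\norm{\theta(t)-\theta^0}_\infty\le\frac{C_\eta\log^q(e+t)}{L}.
\]
The right-hand side is $o(1)$ as $L\to\infty$, uniformly in these times, and it is $o(\delta)$ under \textup{(A1)}.
\item If $y_1<\dots<y_N$, then for all $t\ge0$ we have $\Phi'_{\theta(t)}>0$ on $\R$ and
\[
\delta\norm{\theta(t)-\theta^0}_\infty\le\frac{C_\eta}{L},\qquad \Loss(\theta(t))\le C_\eta e^{-t/C_\eta}.
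\]
Moreover, $\theta(t)$ converges to a parameter with zero loss.
\item If $y_{i+1}\le y_i$ for some $i$, then there are a time $t\le\exp(C_0L)$ and a layer $l$ with
\[
\norm{b_l(t)-b_l^0}_\infty\ge c_0\qquad\text{or}\qquad \delta\norm{(\Wt_l(t),\bt_l(t))}_\infty\ge c_0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Under (A2) only the second alternative in (c) is possible. Hence no depth-independent bound on the parameters holds for all times. Part (c) does not assert that a critical point is eventually created or that the data are eventually fitted.
\end{remark}

\section{Backpropagation as a Quadratic Differential}\label{sec:inequality}

This section concerns a fixed parameter $\theta$. In Section~\ref{sec:holo} we extend the layers to a complex disc and define the mass of the backpropagated error. Section~\ref{sec:transport} bounds the growth of the mass along the depth, and Section~\ref{sec:output} bounds it from below at the output. Section~\ref{sec:gradineq} combines the two estimates.

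\subsection{Holomorphic Extension of the Layers}\label{sec:holo}

The hidden states can become large during training, so we work in the bounded coordinate $z=\tanh h$. Put $\varrho\coloneqq1/400$ and $\D_j\coloneqq\{z\in\mathbb C:\abs z\le1+j\varrho\}$. For $\abs b\le2$ let
\[
\varphi_b(z)\coloneqq\frac{z+\tanh b}{1+z\tanh b},\qquad\text{so that}\qquad\varphi_b(\tanh h)=\tanh(h+b).
\]
Since $\coth2>1.03$, the function $\varphi_b$ is holomorphic on $\D_{10}$. It is uniformly bounded there, together with its first derivatives in $z$ and $b$. Define
\[
v_l\coloneqq\delta\Big(\sum_{n=1}^m\Wt_{l,n}\varphi_{b_{l,n}}+\bt_l\Big),\qquad F_l(z)\coloneqq\frac{z+\tanh v_l(z)}{1+z\tanh v_l(z)},\qquad a_l\coloneqq\delta\norm{(\Wt_l,\bt_l)}_\infty .
\]
The addition formula for $\tanh$ gives $F_l(\tanh h_{l-1})=\tanh h_l$.

We call layer $l$ \emph{small} if $\norm{b_l}_\infty\le2$ and $a_l\le a_*$, where the constant $a_*>0$ is chosen so that this implies $\abs{v_l}\le\frac14$ on $\D_{10}$. For a small layer, $F_l$ is holomorphic on $\D_{10}$, fixes $\pm1$, and satisfies
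\begin{equation}\label{eq:expansion}
F_l(z)=z+(1-z^2)v_l(z)+\mathcal O(a_l^2)\qquad\text{in }C^1(\D_{10}).
\end{equation}
A \emph{run} $(k,l]$ is the set of layers $k+1,\dots,l$. We write $F_{k,l}\coloneqq F_l\circ\dots\circ F_{k+1}$ and $F_{k,k}\coloneqq\mathrm{id}$.

\begin{definition}[Mass of the Backpropagated Error]
For $0\le l\le L$, let $s_{l,i}\coloneqq\tanh h_l(x_i)$, and let $p_{l,i}\coloneqq r_i\,\partial h_L/\partial h_l$, evaluated along the trajectory of $x_i$. Define
\[
\mu_l(\varphi)\coloneqq\sum_{i=1}^Np_{l,i}\varphi(s_{l,i}),\qquad P_l(z)\coloneqq\sum_{i=1}^N\frac{p_{l,i}}{z-s_{l,i}}=\frac{\Pi_l(z)}{\prod_i(z-s_{l,i})},\qquad Q_l(z)\coloneqq\frac{P_l(z)}{1-z^2}.
\]
Here $\Pi_l$ is a polynomial of degree at most $N-1$. Let $G_l$ be the largest absolute value of its coefficients. The \emph{mass} of the quadratic differential $Q_l(z)\,\mathrm dz^2$ is the area integral
\[
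\M_l\coloneqq\int_{\D_3}\abs{Q_l}\dd A .
\]
\end{definition}

The mass is finite because $Q_l$ has only simple poles. The number $G_l$ measures what the neurons can detect of the error. To make this precise, put
\[
I_n\coloneqq\Big[\frac12+\frac{2n-1}{4N},\ \frac12+\frac{2n}{4N}\Big],\quad n\in\{1,\dots,N\},\qquad\varrho_0\coloneqq\frac1{16N}.
\]
We call a tuple $(b^{(1)},\dots,b^{(N)})$ \emph{spread} if $\operatorname{dist}(b^{(n)},I_n)\le\varrho_0$ for all $n$. The constants in the next lemma do not depend on the positions of the hidden states.

\begin{lemma}[Detectable Part of the Error]\label{lem:size}
For every $l$ the following holds.
\begin{enumerate}
\item $\abs{P_l(z)}\le CG_l$ for $1+\varrho\le\abs z\le2$, and $\abs{\mu_l(\varphi)}\le CG_l\sup_{\D_1}\abs\varphi$ for all $\varphi$ holomorphic on $\D_1$.
\item For every spread tuple, $G_l\le C\big(\abs{\mu_l(1)}+\max_n\abs{\mu_l(\varphi_{b^{(n)}})}\big)$.
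\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) holds because $\abs{z-s_{l,i}}\ge\varrho$. The second follows from $\mu_l(\varphi)=\frac1{2\pi\mathrm i}\oint_{\partial\D_1}\varphi P_l\dd z$.

For (b), the points $z_n\coloneqq-\coth b^{(n)}$ lie in $[-3,-1.2]$ and have mutual distances at least $c$. A direct computation gives $\varphi_{b^{(n)}}(s)=-z_n+(z_n^2-1)/(z_n-s)$, and hence
\[
\mu_l(\varphi_{b^{(n)}})=-z_n\mu_l(1)+(z_n^2-1)P_l(z_n).
\]
So the right-hand side of (b) bounds $\abs{\Pi_l(z_n)}$ for all $n$, up to a constant. Lagrange interpolation at these $N$ points bounds the coefficients of $\Pi_l$.
\end{proof}

\subsection{Transport Along the Depth}\label{sec:transport}

Let $\kappa_0\in(0,\varrho/4]$ be a constant, to be fixed in the next lemma. A run $(k,l]$ of small layers is \emph{good} if, for all $k\le j\le l$, the map $F_{k,j}$ is holomorphic on $\D_5$ and satisfies $\abs{F_{k,j}(z)-z}\le\kappa_0$ there. We write $\nabla_j^{\mathrm{out}}$ for the gradient with respect to $(\Wt_j,\bt_j)$.

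\begin{lemma}[Estimates on Good Runs]\label{lem:run}
If $\kappa_0$ is a sufficiently small constant, every good run $(k,l]$ has the following properties.
\begin{enumerate}
\item $F_{k,l}'\ge\frac12$ on $[-1,1]$.
\item For $j\in(k,l]$, we have $\norm{\nabla^{\mathrm{out}}_j\Loss}_\infty\le C\delta G_k$ and $\norm{\nabla_{b_j}\Loss}_\infty\le C\delta\norm{\Wt_j}_\infty G_k$.
\item If $j_1,\dots,j_N\in(k,l]$ and $(b_{j_1,1},\dots,b_{j_N,1})$ is spread, then $\max_n\norm{\nabla^{\mathrm{out}}_{j_n}\Loss}_\infty\ge c\,\delta G_k$.
\item $\M_l\le\M_k+CG_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cauchy's estimate gives $\abs{F_{k,j}'-1}\le\kappa_0/\varrho\le\frac14$ on $\D_4$. This proves (a), and it shows that $F_{k,j}$ is injective on the convex set $\D_4$. Since $F_{k,j}$ fixes $\pm1$, the function
\[
w_j(z)\coloneqq\frac{1-F_{k,j}(z)^2}{(1-z^2)F_{k,j}'(z)}
\]
is holomorphic on $\D_4$. We have $\abs{w_j-1}\le C\kappa_0$ on $\partial\D_4$, and therefore on $\D_4$. We take $\kappa_0$ so small that this bound is at most $\frac12$. Along the trajectory of $x_i$, the chain rule gives $\partial h_j/\partial h_k=1/w_j(s_{k,i})$, so
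\begin{equation}\label{eq:transport}
s_{j,i}=F_{k,j}(s_{k,i}),\qquad p_{j,i}=w_j(s_{k,i})\,p_{k,i}.
\end{equation}

The derivatives of $\Loss$ with respect to $\bt_j$, $\Wt_{j,n}$ and $b_{j,n}$ equal $\delta\sum_ip_{j,i}\varphi(s_{j-1,i})$, where $\varphi$ is $1$, $\varphi_{b_{j,n}}$ and $\Wt_{j,n}(1-\varphi_{b_{j,n}}^2)$, respectively. For $\varphi\in\{1,\varphi_b,1-\varphi_b^2\}$ with $\abs b\le2$, equation \eqref{eq:transport} and Lemma~\ref{lem:size}(a) yield
\[
\Big|\sum_ip_{j,i}\varphi(s_{j-1,i})-\mu_k(\varphi)\Big|=\big|\mu_k\big(w_j\cdot(\varphi\circ F_{k,j-1})-\varphi\big)\big|\le C\kappa_0G_k,
\]
with $C$ independent of $\kappa_0$. Now (b) follows from Lemma~\ref{lem:size}(a). Part (c) follows from Lemma~\ref{lem:size}(b) once $\kappa_0$ is small enough to absorb the error.

For (d), write $F=F_{k,l}$ and $w=w_l$. By \eqref{eq:transport} and Lemma~\ref{lem:size}(a),
\begin{equation}\label{eq:outside}
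\abs{P_l(\zeta)}=\Big|\mu_k\Big(\frac{w}{\zeta-F}\Big)\Big|\le CG_k\qquad\text{for }\abs\zeta\ge1+2\varrho .
\end{equation}
Consider the function
\[
E\coloneqq(1-z^2)\big((Q_l\circ F)(F')^2-Q_k\big)=\frac{F'}{w}\,(P_l\circ F)-P_k .
\]
As $F$ is injective, the only possible poles of $E$ in $\D_3$ are simple poles at the points $s_{k,i}$. The index $i$ contributes the residue $p_{l,i}/w(s_{k,i})-p_{k,i}=0$, so $E$ is holomorphic on $\D_3$. By \eqref{eq:outside} and Lemma~\ref{lem:size}(a), we have $\abs E\le CG_k$ on $\partial\D_3$, and hence on $\D_3$.

Rouch\'e's theorem gives $F(\D_3)\supset\D_2$, and the real Jacobian of $F$ is $\abs{F'}^2$. Therefore
\[
\M_l\le\int_{\D_3\setminus\D_2}\abs{Q_l}\dd A+\int_{\D_3}\abs{Q_l\circ F}\,\abs{F'}^2\dd A\le CG_k+\M_k+\int_{\D_3}\frac{\abs{E}}{\abs{1-z^2}}\dd A,
\]
where we used \eqref{eq:outside} on the annulus. Since $1/\abs{1-z^2}$ is integrable over $\D_3$, part (d) follows.
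\end{proof}

From now on $\kappa_0$ is fixed as in Lemma~\ref{lem:run}.

\subsection{Pooling Levels and the Output Layer}\label{sec:output}

\begin{definition}[Pooling Levels]
Let $\mathcal P$ be a partition of $\{1,\dots,N\}$ into blocks $B$ of consecutive indices, and let $\bar y_B$ be the mean label in $B$. The \emph{pooling level} of $\mathcal P$ is
\[
V_{\mathcal P}\coloneqq\frac12\sum_{B\in\mathcal P}\sum_{i\in B}(y_i-\bar y_B)^2 .
\]
We denote the finite set of pooling levels by $\V$ and put $\Delta\coloneqq\operatorname{dist}(\Loss,\V)$.
\end{definition}

Note that $0\in\V$. Fix $d\in(0,1/e]$ such that distinct levels differ by at least $3d$. Define a non-decreasing function $\psi$ by $\psi(0)=0$, by $\psi(x)=x\log(1/x)$ for $0<x\le1/e$, and by $\psi(x)=1/e$ for $x\ge1/e$.

\begin{lemma}[Mass at the Output]\label{lem:output}
Suppose that $u_1<\dots<u_N$.
\begin{enumerate}
\item $\M_L\ge c\,\psi(\Delta)$.
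\item $\M_L\ge c\min\{1,\min_i(u_{i+1}-u_i)\}\sqrt\Loss$.
\item If $y_1<\dots<y_N$ and $V\le\Loss\le V+d$ for some $V\in\V$, then $\M_L\ge c\sqrt{\Loss-V}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\M=\M_L$. The function $\tanh$ maps the strip $\abs{\operatorname{Im}u}<\pi/4$ conformally onto the open unit disc. So $\M$ is at least the integral over this strip of $\abs H$, where $H(u)\coloneqq P_L(\tanh u)\tanh'(u)$. In the strip, $H$ is holomorphic except for at most simple poles at the points $u_i$, with residues $r_i$.

For a block $B$ with mean output $\bar u_B$, put
\[
\Sigma_0(B)\coloneqq\sum_{i\in B}r_i,\qquad\Sigma_1(B)\coloneqq\sum_{i\in B}r_i(u_i-\bar u_B).
\]
Let $0<\rho_1<\rho_2\le\frac12$. Suppose that every circle about $\bar u_B$ of radius $\rho\in(\rho_1,\rho_2)$ encloses exactly the outputs with indices in $B$. The residue theorem, applied to $H$ and to $(u-\bar u_B)H$, shows that the integral of $\abs H$ over such a circle is at least $2\pi\max\{\abs{\Sigma_0(B)},\abs{\Sigma_1(B)}/\rho\}$. Integration over $\rho$ gives
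\begin{equation}\label{eq:annulus}
\M\ge2\pi\max\big\{(\rho_2-\rho_1)\abs{\Sigma_0(B)},\ \log(\rho_2/\rho_1)\abs{\Sigma_1(B)}\big\}.
\end{equation}
Applied to blocks with one element, this proves (b).

The right-hand sides in (a) and (c) are bounded, and $\M=0$ implies $\Loss=0$ by (b). We may therefore assume that $\M$ is positive and smaller than a suitable constant. Expanding the squares shows that, for every partition $\mathcal P$,
\begin{equation}\label{eq:identity}
\Loss-V_{\mathcal P}=\sum_{B\in\mathcal P}\Big(\Sigma_1(B)+\frac{\Sigma_0(B)^2}{2\abs B}-\frac12\sum_{i\in B}(u_i-\bar u_B)^2\Big).
\end{equation}
We apply this at two scales, each of which makes one of the two quadratic terms negligible.

Let $\gamma\in\{0.4,0.9\}$. Among the $N$ disjoint intervals
\[
\big(\M^{\gamma-0.3(n-1)/N},\ \M^{\gamma-0.3n/N}\big],\qquad n\in\{1,\dots,N\},
\]
there is one, say $(\ell_-,\ell_+]$, that contains none of the $N-1$ gaps $u_{i+1}-u_i$. Let $\mathcal P_\gamma$ be the partition obtained by cutting at all gaps larger than $\ell_+$. All other gaps are at most $\ell_-$. Hence \eqref{eq:annulus} applies to each $B\in\mathcal P_\gamma$ with $\rho_1=N\ell_-$ and $\rho_2=\ell_+$. Since $\ell_+/\ell_-=\M^{-0.3/N}$, we obtain
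\begin{equation}\label{eq:moments}
\abs{\Sigma_1(B)}\le\frac{C\M}{\log(1/\M)},\qquad\abs{\Sigma_0(B)}\le C\M^{1-\gamma},\qquad\max_{i\in B}\abs{u_i-\bar u_B}\le N\M^{\gamma-0.3}.
\end{equation}
By \eqref{eq:identity}, the levels of both partitions lie within $C\M^{0.2}$ of $\Loss$. As $\M$ is small, they are the same level $V_*$. For $\gamma=0.4$ the positive quadratic term in \eqref{eq:identity} is $\mathcal O(\M^{1.2})$, which bounds $\Loss-V_*$ from above. For $\gamma=0.9$ the negative quadratic term is $\mathcal O(\M^{1.2})$, which bounds $\Loss-V_*$ from below. Together,
\[
\Delta\le\abs{\Loss-V_*}\le\frac{C\M}{\log(1/\M)} .
\]
Since $\psi$ is non-decreasing, this implies $\psi(\Delta)\le C\M$ and proves (a).

In the situation of (c) we have $V_*=V$. Consider the partition $\mathcal P_{0.4}$. Since $\Sigma_0(B)=\abs B(\bar u_B-\bar y_B)$, the bounds \eqref{eq:moments} place all outputs of a block $B$ within $C\M^{0.1}$ of $\bar y_B$. The means $\bar y_B$ of different blocks differ by at least $\min_i(y_{i+1}-y_i)>0$. So \eqref{eq:annulus} also applies with two constant radii, and it gives $\abs{\Sigma_0(B)}\le C\M$. Furthermore,
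\[
\Sigma_1(B)=\frac1{\abs B}\sum_{\substack{i,j\in B\\ i<j}}(u_j-u_i)\big((u_j-u_i)-(y_j-y_i)\big)\le0,
\]
because $0<u_j-u_i\le C\M^{0.1}<y_j-y_i$. Now \eqref{eq:identity} yields $\Loss-V\le C\M^2$.
\end{proof}

\subsection{The Gradient Inequality}\label{sec:gradineq}

We now divide the network into good runs. A superscript $0$ refers to the initialization $\theta^0$, which satisfies the bounds of Assumption~\ref{ass:B}. In $v_l-v_l^0$, each neuron contributes a term of the form $\delta(\Wt-\Wt^0)\varphi_b+\delta\Wt^0(\varphi_b-\varphi_{b^0})$. Hence there is a constant $C_1$ such that, whenever layer $l$ is small for both $\theta$ and $\theta^0$,
\begin{equation}\label{eq:lipschitz}
\sup_{\D_{10}}\abs{F_l-F_l^0}\le C_1d_l,\qquad\text{where }d_l\coloneqq\delta\norm{\theta_l-\theta_l^0}_2 .
\end{equation}
We fix $\kappa\coloneqq\kappa_0/(1+6C_1)$.

\begin{definition}[Regular Initialization]
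Let $\tau\in(0,1]$. The initialization $\theta^0$ is \emph{$\tau$-regular} if the following holds.
\begin{itemize}
\item[(R1)] Every run of length $\ell\ge L^{1/3}$ contains, for each $n$, at least $\ell/(16N)$ layers $l$ with $b^0_{l,1}\in I_n$. Moreover, there is an index $k_*$ with $b^0_{k_*+n,1}\in I_n$ for all $n\in\{1,\dots,N\}$.
\item[(R2)] For every run $(k,l]$ of length at most $\tau L$, the map $F^0_{k,l}$ is holomorphic on $\D_8$ and satisfies $\abs{F^0_{k,l}(z)-z}\le\kappa$ there.
\end{itemize}
\end{definition}

The next lemma is a standard martingale estimate and is proven in Appendix~\ref{app:init}.

\begin{lemma}[Random Initializations are Regular]\label{lem:init}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, for every $\tau\in(0,1]$ and all $L\ge C_\tau$, the initialization is $\tau$-regular with probability at least $1-C\tau$.
\end{lemma}

\begin{theorem}[Gradient Inequality with Logarithmic Gain]\label{th:gradient}
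Let $L\ge C$ and let $\theta^0$ be $\tau$-regular. Suppose that a parameter $\theta$ and a number $S$ satisfy
\[
\max_l\norm{b_l-b_l^0}_\infty\le\varrho_0,\qquad\frac1\tau+\delta\sqrt L\,\norm{\theta-\theta^0}_2\le S\le L^{1/8}.
\]
Then the following holds, with constants independent of $\tau$.
\begin{enumerate}
\item $\Phi_\theta'>0$ on $\R$. Moreover, $\abs{u_i}\le CS$ and $u_{i+1}-u_i\ge e^{-CS}$ for all $i$.
\item $Sg\ge c\,\M_L$. In particular, $Sg\ge c\,\psi(\Delta)$.
\item $\norm{\nabla\Loss}_\infty\le C\delta Sg$, provided that \textup{(A2)} holds or that $\max_l\norm{\Wt_l}_\infty\le\omega+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $L\sum_ld_l^2\le S^2$, so $d_l\le L^{-3/8}$. Thus all layers of $\theta$ and $\theta^0$ are small for large $L$. We also have $\tau L\ge L^{7/8}$.

\emph{Step 1: Division into runs.} Go through the layers in order. Close the current run as soon as its length is at least $\tau L/4$ or the sum of its $d_l$ is at least $\kappa$. Attach any layers left at the end to the last closed run. This gives $0=k_0<\dots<k_K=L$, with lengths $\ell_j\coloneqq k_{j+1}-k_j$. Each run has length at most $\tau L$, and its $d_l$ sum to at most $3\kappa$.

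At most $4/\tau$ runs have length at least $\tau L/4$. Every other run satisfies $\kappa^2\le\ell_j\sum_{l\in(k_j,k_{j+1}]}d_l^2$ by the Cauchy--Schwarz inequality. Consequently,
\begin{equation}\label{eq:lengths}
\sum_{j=0}^{K-1}\frac L{\ell_j}\le\frac{16}{\tau^2}+\frac{S^2}{\kappa^2}\le CS^2 .
\end{equation}
In particular, $\ell_j\ge cL^{3/4}\ge L^{1/3}$. Since $\sum_j\ell_j=L$, another application of the Cauchy--Schwarz inequality gives $K\le CS$.

\emph{Step 2: The runs are good.} Let $k$ be the starting index of one of the runs, and let $z\in\D_5$. We show by induction along the run that $z_l\coloneqq F_{k,l}(z)$ satisfies $\abs{z_l-z}\le\kappa_0$. Suppose this holds for all indices below $l$. For $k<j\le l$, the points $F_j(z_{j-1})$ and $F^0_j(z_{j-1})$ then lie in $\D_7$, by (R2) and \eqref{eq:lipschitz}. On $\D_7$ the map $F^0_{j,l}$ is $2$-Lipschitz, by (R2) and Cauchy's estimate. The telescoping sum
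\[
z_l-F^0_{k,l}(z)=\sum_{j=k+1}^l\Big(F^0_{j,l}\big(F_j(z_{j-1})\big)-F^0_{j,l}\big(F_j^0(z_{j-1})\big)\Big)
\]
therefore gives $\abs{z_l-z}\le\kappa+2C_1\cdot3\kappa=\kappa_0$.

By Lemma~\ref{lem:run}(a), $F_{0,L}'\ge2^{-K}$ on $[-1,1]$. So $\Phi'_\theta>0$, and the points $-1,s_{L,1},\dots,s_{L,N},1$ have mutual distances at least $c2^{-K}$. Since $u_i=\operatorname{artanh}s_{L,i}$, $K\le CS$ and $S\ge1$, this proves (a).

\emph{Step 3: Summation over the runs.} By (R1), the $j$-th run contains at least $\ell_j/(16N)$ disjoint $N$-tuples of layers whose first inner biases are spread. Lemma~\ref{lem:run}(c) gives $g^2\ge c\sum_j(\ell_j/L)G_{k_j}^2$. Together with \eqref{eq:lengths},
\begin{equation}\label{eq:sumG}
\sum_{j=0}^{K-1}G_{k_j}\le\Big(\sum_j\frac L{\ell_j}\Big)^{1/2}\Big(\sum_j\frac{\ell_j}LG_{k_j}^2\Big)^{1/2}\le CSg .
\end{equation}
Part (c) follows from \eqref{eq:sumG} and Lemma~\ref{lem:run}(b).

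At the input, the points $\pm1$ and $s_{0,i}=\tanh x_i$ are fixed and distinct. So $\abs{(1-z^2)\prod_i(z-s_{0,i})}^{-1}$ is a fixed integrable function on $\D_3$, and $\M_0\le CG_0$. Lemma~\ref{lem:run}(d) and \eqref{eq:sumG} now give
\[
\M_L\le\M_0+C\sum_{j=0}^{K-1}G_{k_j}\le CSg .
\]
With Lemma~\ref{lem:output}(a), this proves (b).
\end{proof}

\section{Training Dynamics}\label{sec:dynamics}

We prove the three parts of Theorem~\ref{th:main} in Sections~\ref{sec:arbitrary}, \ref{sec:increasing} and~\ref{sec:other}. Given $\eta$, we use Lemma~\ref{lem:init} to fix $\tau$ such that $\theta^0$ is $\tau$-regular with probability at least $1-\eta$. We work on this event, and we take $L$ large depending on $\eta$.

Put $\Loss_0\coloneqq\Loss(\theta^0)$. Theorem~\ref{th:gradient}(a) with $S=1/\tau$ gives $\Loss_0\le C_\eta$. Define
\[
S(t)\coloneqq\frac1\tau+\int_0^tg(\theta(t'))\dd t',\qquad\nu\coloneqq\begin{cases}1-\beta&\text{under (A1)},\\ 1/2&\text{under (A2)}.\end{cases}
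\]
Let $T_*\in(0,\infty]$ be the first time at which $S$ reaches $L^{\nu/4}$ or, under (A1), at which $\norm{\theta-\theta^0}_\infty$ reaches $\varrho_0$. By \eqref{eq:g}, all parts of Theorem~\ref{th:gradient} apply to $\theta(t)$ and $S(t)$ for $t\le T_*$. Part (c) gives $\delta\norm{\dot\theta}_\infty\le CS\dot S/L$, so
\begin{equation}\label{eq:sup}
\delta\norm{\theta(t)-\theta^0}_\infty\le\frac{CS(t)^2}{L},\qquad t\le T_* .
\end{equation}
Under (A1) this implies $\norm{\theta-\theta^0}_\infty\le CL^{-\nu/2}<\varrho_0$. Therefore
\begin{equation}\label{eq:exit}
T_*<\infty\quad\Longrightarrow\quad S(T_*)=L^{\nu/4}.
\end{equation}
Finally, Theorem~\ref{th:gradient}(b) shows that for $t\le T_*$, whenever $\M_L>0$,
\begin{equation}\label{eq:logS}
\frac{\mathrm d}{\mathrm dt}\log S=\frac{g^2}{Sg}\le\frac{C}{\M_L}\Big(-\frac{\mathrm d\Loss}{\mathrm dt}\Big).
\end{equation}
Since the loss is non-increasing, we can use it as the variable of integration in \eqref{eq:logS}.

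\subsection{Arbitrary Labels: No Critical Points for a Long Time}\label{sec:arbitrary}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Fix a finite $t\le T_*$ and put $\zeta\coloneqq1/(e+t)$. By \eqref{eq:logS} and Lemma~\ref{lem:output}(a), the times in $[0,t]$ with $\Delta\ge\zeta$ increase $\log S$ by at most
\[
C\Big(2\abs\V\int_\zeta^{1/e}\frac{\mathrm dx}{x\log(1/x)}+e\Loss_0\Big)\le C\log\log(e+t)+C_\eta .
\]
During the remaining times the loss decreases by at most $2\abs\V\zeta$ in total. Since $S\ge1$, these times increase $\log S$ by at most
\[
\int_{[0,t]\cap\{\Delta<\zeta\}}g\dd t'\le\sqrt{t\cdot2\abs\V\zeta}\le\sqrt{2\abs\V}.
\]
Hence there is $q>0$, independent of $\eta$, such that
\begin{equation}\label{eq:polylog}
S(t)^2\le C_\eta\log^q(e+t),\qquad t\le T_* .
\end{equation}
Choose $0<c_0\le\nu/(4q)$. For $t\le\exp(L^{c_0})$, the right-hand side of \eqref{eq:polylog} is at most $C_\eta L^{\nu/4}$, which is less than $L^{\nu/2}$ for large $L$. By \eqref{eq:exit}, $T_*>\exp(L^{c_0})$. The claims now follow from \eqref{eq:sup}, \eqref{eq:polylog} and Theorem~\ref{th:gradient}(a), since $L^{\nu/4-1}$ is $o(1)$, and is $o(\delta)$ under (A1).
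\end{proof}

The same estimates show where the loss stalls.

\begin{corollary}[Plateaus Lie at Pooling Levels]\label{cor:plateau}
On the event of Theorem~\ref{th:main}, for $0<t\le\exp(L^{c_0})$,
\[
\min_{t/2\le t'\le t}\operatorname{dist}\big(\Loss(\theta(t')),\V\big)\le\frac{C_\eta\log^q(e+t)}{t}.
\]
\end{corollary}

\begin{proof}
Let $\zeta$ be the minimum, and assume $\zeta>0$. Since $0\in\V$, we have $\zeta\le\Loss_0\le C_\eta$. On $[t/2,t]$, Theorem~\ref{th:gradient}(b) gives $g\ge c\min\{\Delta,1/e\}/S(t)$. Integrating $\mathrm dt'=-\mathrm d\Loss/g^2$ yields
\[
\frac t2\le CS(t)^2\Big(\frac{2\abs\V}{\zeta}+e^2\Loss_0\Big)\le\frac{C_\eta S(t)^2}{\zeta}.
\]
The claim follows from \eqref{eq:polylog}.
\end{proof}

\subsection{Case $y_1<\dots<y_N$: Global Convergence}\label{sec:increasing}

For increasing labels, the flow cannot approach a positive pooling level from above without crossing it. This allows us to remove the logarithm from \eqref{eq:polylog}.

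\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Theorem~\ref{th:gradient}(a),(b) and Lemma~\ref{lem:output}(b), there is a constant $C_2\ge1$ with
\begin{equation}\label{eq:PL}
g\ge e^{-C_2S}\sqrt\Loss,\qquad t\le T_* .
\end{equation}
We claim that $S\le C_\eta$ up to time $T_*$. Let $J$ be the union of the intervals $[V-d,V]$ over all positive $V\in\V$.

If $\Loss\notin J$, then either $\Delta\ge d$ or $V\le\Loss\le V+d$ for some $V\in\V$. Lemma~\ref{lem:output}(a),(c) gives $\M_L\ge c\sqrt{\min\{\Delta,d\}}$. The reciprocal of this bound is integrable over the loss values in $[0,\Loss_0]$. By \eqref{eq:logS}, the times with $\Loss\notin J$ increase $\log S$ by at most $C_\eta$ in total. Times with $\Loss=0$ contribute nothing, as $g=0$ there.

The times with $\Loss\in[V-d,V]$ for a given positive $V\in\V$ form an interval, on which $\Loss\ge d$ and $\Delta=V-\Loss$. Let $S_0$ be the value of $S$ at the start of this interval. Suppose that $S$ reaches $S_0+1$ within it. By \eqref{eq:PL}, the loss has by then decreased by
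\[
\int g^2\dd t=\int g\dd S\ge\zeta\coloneqq e^{-C_2(S_0+1)}\sqrt d .
\]
On the rest of the interval we thus have $\Delta\ge\zeta$. By \eqref{eq:logS} and Lemma~\ref{lem:output}(a), $\log S$ increases there by at most $C\log\log(1/\zeta)$. Whether or not $S$ reaches $S_0+1$, we conclude that $S\le CS_0^C$ throughout the interval.

There are fewer than $\abs\V$ such intervals, so the claim follows. For large $L$, \eqref{eq:exit} gives $T_*=\infty$. Theorem~\ref{th:gradient}(a) and \eqref{eq:sup} then prove the first two assertions. By \eqref{eq:PL}, $\frac{\mathrm d}{\mathrm dt}\Loss=-g^2\le-\Loss/C_\eta$, which gives the decay of the loss. Since $S$ is bounded, the trajectory has finite length and converges.
\end{proof}

\subsection{Case $y_{i+1}\le y_i$: Eventual Departure}\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $\mathcal U$ be the set of parameters with $\norm{b_l-b_l^0}_\infty<c_0$ and $a_l<c_0$ for all $l$. We decrease $c_0$ so that $c_0\le\min\{\varrho_0,a_*,1/(2m)\}$ and so that, for $\theta\in\mathcal U$, every run of at most $N$ layers is good. This is possible by \eqref{eq:expansion}.

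Let $\theta\in\mathcal U$. By Lemma~\ref{lem:run}(a), applied to single layers, $s_{l,j+1}-s_{l,j}\ge c2^{-L}$ for all $l$ and $j$. If $y_{i+1}\le y_i$, it follows that
\[
r_{i+1}-r_i\ge u_{i+1}-u_i\ge c2^{-L}.
\]
Let $k=k_*$ be the index from (R1). Each factor $\partial h_l/\partial h_{l-1}$ is at least $\frac12$, so $\abs{p_{k,j}}\ge c4^{-L}$ for some $j$. The identity $\Pi_k(s_{k,j})=p_{k,j}\prod_{n\ne j}(s_{k,j}-s_{k,n})$ gives $G_k\ge c2^{-(N+1)L}$. By Lemma~\ref{lem:run}(c) for the run $(k,k+N]$,
\[
g^2\ge\frac{c}{L}\,4^{-(N+1)L}\qquad\text{on }\mathcal U .
\]
Since $\int_0^\infty g^2\dd t\le\Loss_0\le C_\eta$, the flow leaves $\mathcal U$ by time $C_\eta L\,4^{(N+1)L}$. For large $L$ this is at most $\exp(C_0L)$ with $C_0=2(N+1)$.
\end{proof}

\section{Examples}\label{sec:examples}

We first check that the long plateau is not caused by a lack of expressivity. We then return to the quadratic target of \cite[Section~5.1]{KKW}.

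\subsection{Interpolation of Arbitrary Labels}

\begin{proposition}[Interpolation with the Initial Inner Biases]\label{prop:interpolation}
Fix a dataset, and let the inner biases be independent and uniform on $[-1,1]$. With probability tending to one as $L\to\infty$, there are outer parameters for which the ResNet \eqref{eq:resnet} has zero loss.
\end{proposition}

\begin{proof}
The outer parameters are unrestricted here, so the value of $\delta$ is irrelevant. Fix two strictly increasing tuples of equal length. With probability tending to one as $\ell\to\infty$, a run of $\ell$ layers can map the first tuple to the second. This follows from Theorem~\ref{th:main}(b) under (A2), with the outer parameters initialized at zero. For tuples of length one, a translation suffices.

A single layer with first inner bias $b$ can realize $h\mapsto h-2\tanh(h+b)$. This map decreases near $-b$, increases outside a bounded interval, and tends to $\pm\infty$ as $h\to\pm\infty$. So there is a pair of positions whose order it reverses, and there is a pair of distinct positions with equal images. Place two neighboring states at such a pair and all other states far to the left and right. The layer then exchanges or merges the two states and preserves all other order relations.

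At most $N^2$ exchanges and merges bring the states into the order of their labels, with equal states exactly for equal labels. We reserve one layer for each operation, and we let these layers separate runs whose lengths tend to infinity. Conditionally on the biases of the reserved layers, each run has to map one fixed increasing tuple to another, and the last run ends at the label values. The conditional probability that all runs can do so tends to one. Dominated convergence completes the proof.
\end{proof}

\subsection{The Quadratic Target}

Sample $x^2$ at the points $-1,0,1$. The pooling levels are $\V=\{0,\frac14,\frac13\}$. Every strictly increasing function has loss greater than $\frac14$ on these data, and it differs from $x^2$ by more than $\frac12$ at $-1$ or at $0$.

Take one neuron per layer, $\delta=L^{-1/2}$, and Assumptions (A1) and~\ref{ass:B}. For large $L$, the following holds with high probability. The network can fit the three points exactly, by Proposition~\ref{prop:interpolation}. Nevertheless, by Theorem~\ref{th:main}(a), its training loss exceeds $\frac14$ until time $\exp(L^{c_0})$, and during this time no parameter moves by more than $o(1)$. By Corollary~\ref{cor:plateau}, the loss comes within $o(1)$ of $\frac14$ or $\frac13$ during the second half of this period. If the labels are replaced by any strictly increasing ones, the same network reaches loss $\zeta\le\frac12$ in time $\mathcal O(\log(1/\zeta))$, uniformly in $L$.

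\section{Conclusion}

For the one-dimensional ResNets \eqref{eq:resnet}, the order of the labels decides whether gradient flow stays near its initialization forever. For strictly increasing labels it does, and training converges globally. For all other labels it eventually departs, but the network remains free of critical points for a time that exceeds every power of the depth. In this model, the stability of the skip-dominant regime observed in \cite{KKW} therefore holds on all polynomial time scales and for every fixed dataset, including those that the regime cannot represent.

Several questions remain open. The exponent $c_0$ depends on the data, and we do not know whether $\exp(L^{c_0})$ can be improved to $\exp(cL)$. The common inner weight is what makes the layers holomorphic across $z=\pm1$, so trained inner weights require a further argument. The same is true for a trained output map, for population losses, and for discrete algorithms such as Adam, which is used in \cite{KKW}. Finally, the invariance of the mass relies on conformality, and our proof does not extend to hidden dimension two or higher.

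\appendix

\section{Regularity of the Random Initialization}\label{app:init}

This appendix contains the proof of Lemma~\ref{lem:init}. We use Burkholder's inequality \cite{Burk} in the form $\norm{\sum_jX_j}_{L^4}\le C(\sum_j\norm{X_j}_{L^4}^2)^{1/2}$ for martingale differences $X_j$.

\begin{proof}[Proof of Lemma~\ref{lem:init}]
\emph{Condition (R1).} Each $b^0_{l,1}$ lies in $I_n$ with probability $1/(8N)$. By Hoeffding's inequality and a union bound, the first part of (R1) fails with probability at most $NL^2\exp(-cL^{1/3})$. By considering $\lfloor L/N\rfloor$ disjoint runs, we see that the second part fails with probability at most $(1-(8N)^{-N})^{\lfloor L/N\rfloor}$. Both bounds are below $\tau$ for large $L$.

\emph{Condition (R2).} For large $L$ all initial layers are small. The functions $e_l(z)\coloneqq F^0_l(z)-z$ are independent. By \eqref{eq:expansion},
\begin{equation}\label{eq:increments}
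\abs{e_l'(z)}\le CL^{-1/2},\qquad\abs{\E\,e_l'(z)}\le CL^{-1},\qquad z\in\D_{10}.
\end{equation}
For the second bound we use $\E v_l^0=0$ and $\delta^2\le1/L$ if $\beta<1$, and $\delta=1/L$ if $\beta=1$.

Let $\ell\coloneqq\lceil\tau L\rceil\le2\tau L$. Fix a multiple $j_0<L$ of $\ell$, possibly zero, and put $j_1\coloneqq\min\{j_0+2\ell,L\}$. Let $\sigma$ be the first index $l>j_0$ with $\sup_{\D_9}\abs{F^0_{j_0,l}(z)-z}>\kappa/2$, and let $\sigma=\infty$ if there is none. Before this stopping time the images of $\D_9$ lie in $\D_{10}$. So the stopped maps $Z_l\coloneqq F^0_{j_0,\min\{l,\sigma\}}$ are holomorphic on $\D_9$.

For fixed $z\in\D_9$, the derivatives $Y_l\coloneqq Z_l'(z)$ satisfy $Y_{j_0}=1$ and
\[
Y_l=Y_{l-1}\big(1+e_l'(Z_{l-1}(z))\big)\quad\text{if }l\le\sigma,\qquad Y_l=Y_{l-1}\quad\text{if }l>\sigma .
\]
The event $\{l\le\sigma\}$ and the map $Z_{l-1}$ depend only on the layers before $l$. By \eqref{eq:increments} and the expansion $\abs{1+x}^4=1+4\operatorname{Re}x+\mathcal O(\abs x^2)$, we get $\E\abs{Y_l}^4\le(1+C/L)\,\E\abs{Y_{l-1}}^4$. Hence $\norm{Y_l}_{L^4}\le C$.

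Each increment $Y_l-Y_{l-1}$ is thus the sum of a martingale difference of $L^4$-norm at most $CL^{-1/2}$ and a conditional mean of $L^4$-norm at most $C/L$. Burkholder's inequality gives
\[
\norm{Z_{j_1}'(z)-1}_{L^4}\le C\sqrt\tau,\qquad z\in\D_9 .
\]
The function $Z_{j_1}(z)-z$ vanishes at $z=1$. Its oscillation on $\partial\D_9$ is at most the integral of $\abs{Z_{j_1}'-1}$ over that circle. By the maximum principle,
\[
\sup_{\D_9}\abs{Z_{j_1}(z)-z}\le2\int_{\partial\D_9}\abs{Z'_{j_1}(z)-1}\,\abs{\mathrm dz}.
\]
The inequalities of Minkowski and Markov now give $\mathbb P(\sigma\le j_1)\le C\tau^2$. There are at most $2/\tau$ choices of $j_0$. So with probability at least $1-C\tau$, we have $\sigma>j_1$ for all of them.

On this event, let $(k,l]$ be a run of length at most $\tau L$. Choose $j_0$ with $j_0\le k<j_0+\ell$, so that $l\le j_1$. By Rouch\'e's theorem, each $z\in\D_8$ equals $F^0_{j_0,k}(\zeta)$ for some $\zeta\in\D_9$. The intermediate images $F^0_{k,j}(z)=F^0_{j_0,j}(\zeta)$ lie in $\D_{10}$ for $k\le j\le l$, so $F^0_{k,l}$ is holomorphic on $\D_8$. Finally,
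\[
\abs{F^0_{k,l}(z)-z}\le\abs{F^0_{j_0,l}(\zeta)-\zeta}+\abs{F^0_{j_0,k}(\zeta)-\zeta}\le\kappa .\qedhere
\]
\end{proof}

\end{document}
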